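\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Weak statistical tests reconstruct linear random number generators\\ from slightly longer output words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much evidence against a pseudo-random number generator can be collected in limited time. For a stationary ergodic source of entropy $h$, the best p-value exponent is $1-h$, and universal codes attain it. A pseudo-random generator has $h=0$, but this limit gives no useful bound on the testing time. We prove a polynomial-time counterpart for linear generators (invertible affine recurrences modulo any integer) whose modulus, order, coefficients and seed are all unknown. Suppose that some test, reading the $w$ leading bits of $N$ outputs, has power exceeding its level by $\eps$ on a randomly seeded generator with at most $2^b$ states. We use this test as a black box to build a polynomial-time test whose exponent is close to $1$ on samples of polynomial length. The new test reads $w+O(\log(Nwb/\eps))$ leading bits of each output and uses polynomially many independently seeded short runs.

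If the recurrence is homogeneous, has no short nonzero cycles, and starts from a seed whose orbit spans the state space, then one run suffices and all later outputs are found exactly. Hence Lehmer generators with a secret prime modulus and a secret multiplier of superpolynomial order pass all polynomial-time tests on $O(\log b)$ leading bits if and only if they cannot be recovered from $O(\log b)$ leading bits in polynomial time. When $10\sqrt b+O(\log b)$ bits of each output are visible, no test has to be assumed.
\end{abstract}

\section{Introduction}

The quality of a random number generator is usually judged by a battery of statistical tests \cite{testu01}. Ryabko \cite{ryabko} proposed to compare the tests of a battery by the exponent $-\log\pi/\ell$, where $\pi$ is the p-value on a sample of $\ell$ bits, and to spend a limited time budget on the tests with the largest exponents. He showed that for a stationary ergodic source of entropy $h$ the exponent of the most powerful test tends to $1-h$. The tests based on universal codes \cite{rm} reach this limit without knowing the source.

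The experiments in \cite{ryabko} use pseudo-random generators built from linear recurrences. For these, the limit theorem says little about time. The output is periodic, so $h=0$ and the best exponent is $1$. But a universal code is guaranteed to approach this value only on samples longer than the period. What one sees in practice is a much weaker signal: some test of the battery rejects somewhat too often. It is natural to ask how large an exponent can then be reached in feasible time.

For general generators a weak signal need not lead much further. Take a cryptographically secure generator and replace every hundredth output by zero. The defect is easy to detect, yet no efficient code saves noticeably more than one percent of the length.

We show that linear generators behave differently, provided that logarithmically many further bits of each output can be read. If a test has any noticeable advantage against a linear generator, then an adaptive procedure, which calls this test and observes restarts of the generator, finds a short recurrence that reproduces the sample. The resulting code gives an exponent close to $1$ (Theorem~\ref{t1}). For homogeneous generators satisfying a non-degeneracy condition, one run suffices and the generator is recovered exactly (Theorem~\ref{t2}). The procedure runs in polynomial time, works for each individual generator, and knows nothing about it except a bound on the number of states. So, up to the extra bits and polynomial factors in time, there is no intermediate case: either all efficient tests are powerless, or one of them is asymptotically most powerful.

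The reconstruction of truncated linear congruential generators has a long history. Knuth \cite{knuth} and Boyar \cite{boyar} gave algorithms that are efficient when few bits are hidden. Frieze, H{\aa}stad, Kannan, Lagarias and Shamir \cite{fhkls} used lattice reduction when the parameters are known. Stern \cite{stern} treated secret parameters; see also \cite{js,cs}. For a $b$-bit modulus these lattice methods need roughly $\sqrt b$ or more bits per output. As far as we know, their analyses for a secret modulus rely on a heuristic step or leave out exceptional multipliers. Tests that look for exact linear relations modulo a prime are studied by Vigna \cite{vigna}. Our theorems apply to every word length and to every test. Combined with a test of Stern's type, they also give an unconditional reconstruction algorithm for words of $O(\sqrt b)$ bits (Corollary~\ref{c2}).

Yao's theorem \cite{yao} turns any test into a predictor of one bit with a small advantage. Reductions from recovery to testing are known for noisy linear equations \cite{regev,mm,btv}, where the coefficients of the equations are given to the algorithm. Here they are the main unknown. The technique closest to ours is that of Peikert, Regev and Stephens-Davidowitz \cite{prs}, who locate an error vector by watching the acceptance probability of a distinguisher. We also borrow the following ideas: decoding with a smooth periodic function \cite{llm,drs}, finding irrelevant directions of a function from its gradients and the Poincar\'e inequality \cite{cdw}, exchanging rounding for noise \cite{bpr}, and Konyagin's use of lower bounds for heights in the study of geometric progressions modulo a prime \cite{kon,bv}.

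Section 2 states the theorems. Section 3 describes the adaptive test and gives two applications. The main algorithm is in Appendix 1, and the theorems are deduced from it in Appendix 2.

\section{Hypothesis testing and linear generators}

\subsection{Notation}

Logarithms are binary and $\|\cdot\|$ is the Euclidean or operator norm. For real $u$, let $\{u\}$ be its fractional part and let $[u]_w=2^{-w}\lfloor 2^w\{u\}\rfloor$ be the \emph{word} formed by its $w$ leading bits. We apply this notation to vectors coordinatewise.

A \emph{linear generator} consists of an integer $m\ge2$, a $k\times k$ matrix $A$ invertible modulo $m$, and a vector $g\in(\Z/m\Z)^k$. From a \emph{seed} $s_1\in(\Z/m\Z)^k$ it produces the \emph{run}
\begin{equation}\label{gen}
s_{t+1}=As_t+g \bmod m,\qquad u_t=s_t(1)/m\in[0,1),
\end{equation}
where $s_t(1)$ is the first coordinate of $s_t$. It is \emph{homogeneous} if $g=0$. Linear congruential, multiple recursive and matrix generators with an invertible transition have this form. The \emph{Lehmer generator} is the case $k=1$, $g=0$, $A=(a)$. Throughout, $b$ is an integer with $m^k\le2^b$; in particular $k\le b$.

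The hypothesis $H_0$ says that all observed bits are independent and uniform. A \emph{test} $D$ is a possibly randomized algorithm that reads $N$ words of $w$ bits and accepts or rejects $H_0$. Let $\alpha$ be its probability of rejection under $H_0$. We say that $D$ has \emph{advantage} $\eps$ against a generator if, for a uniformly random seed, it rejects $[u_1]_w,\dots,[u_N]_w$ with probability at least $\alpha+\eps$. We take $1/\eps$ to be an integer larger than $1$. A call to $D$ counts as one step of computation.

A \emph{recurrence} of order $r$ is a modulus $m'$ together with coefficients $q_0,\dots,q_{r-1}$ and initial values $z_1,\dots,z_r$ modulo $m'$. Its output is $z_t/m'\in[0,1)$, where $z_{t+r}=\sum_i q_iz_{t+i}\bmod m'$. It can be written down in $O(r\log m')$ bits.

\subsection{The p-value and codes}

Let $y$ be a sample of $n$ words of $W$ bits. The p-value of a statistic $\tau$ is
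$$
\pi_\tau(y)=2^{-nW}\,|\{y':\tau(y')\ge\tau(y)\}| .
$$
Ties are counted, so $-\log\pi_\tau(y)/(nW)\le1$ for every statistic. A \emph{code} is an injective map $\phi$ from samples to binary strings. Following \cite{rm,ryabko}, put $\tau_\phi(y)=nW-|\phi(y)|$. Fewer than $2^{l+1}$ strings have length at most $l$, and so
\begin{equation}\label{pv}
\pi_{\tau_\phi}(y)\le2^{|\phi(y)|+1-nW}.
\end{equation}
Our codes depend on auxiliary random data that are independent of $y$. P-values are computed with these data fixed.

\subsection{The p-value and the testing time}

The algorithms below receive the numbers $N,w,W,b,\eps$, a confidence parameter $\kappa\ge1$, and the subroutine $D$. They do not receive $m$, $k$, $A$, $g$ or any seed. They observe words of $W$ bits, where
\begin{equation}\label{W}
W\ \ge\ w+K_0\log(2Nwb/\eps).
\end{equation}
Here $K_0$ is an absolute constant, and $P$ below is a fixed polynomial in $N,W,b,1/\eps$.

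\begin{theorem}\label{t1}
There is a randomized algorithm with the following properties. Let $D$ have advantage $\eps$ against a linear generator with at most $2^b$ states, and let \eqref{W} hold. The algorithm is given the words $y_t=[u_t]_W$, $1\le t\le n$, of a run with an arbitrary seed, where $n>2N$. It is also given the first $N$ words of $P\lceil\kappa+\log n\rceil$ runs with independent uniform seeds. It works in time polynomial in $P,\kappa,n$, and with probability at least $1-2^{-\kappa}$ both statements below hold.

i) It finds a recurrence, described by at most $P\log n$ bits, whose first $n-2N$ words are $y_{N+1},\dots,y_{n-N}$.

ii) It computes the value $\phi(y)$ of a code for which
\begin{equation}\label{exp}
1-\frac{P\log n}{nW}\ \le\ -\frac{1}{nW}\log\pi_{\tau_\phi}(y)\ \le\ 1 .
\end{equation}
\end{theorem}

Thus the value $1-h=1$ of \cite{ryabko} is approached on samples whose length is polynomial in $b$, although the period may be as large as $2^b$. Under a further condition we need no restarts and obtain the hidden bits as well.

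\begin{theorem}\label{t2}
There is a randomized algorithm with the following property. Let $D$ have advantage $\eps$ against a homogeneous linear generator with at most $2^b$ states, and let \eqref{W} hold. Suppose that
\begin{equation}\label{nd}
A^j-I\ \text{ is invertible modulo $m$ for }\ 1\le j\le2(N+b)^2 .
\end{equation}
Consider any run whose states generate the group $(\Z/m\Z)^k$. From the first $P$ words of this run alone, in time polynomial in $P$ and $\kappa$, the algorithm finds with probability at least $1-2^{-\kappa}$ a recurrence whose output is exactly the infinite sequence $u_{N+1},u_{N+2},\dots$
\end{theorem}

Condition \eqref{nd} says that no nonzero state lies on a short cycle. Some such condition is needed: if $A=I$, the output is constant and its lower bits are never seen.

For example, take a Lehmer generator with a prime modulus. Then \eqref{nd} says that the multiplicative order of $a$ exceeds $2(N+b)^2$, and every nonzero seed is allowed. The fractions $u_{N+1}$ and $u_{N+2}$ reveal $m$, then $a$, and then the seed. The theorem applies in the same way to a multiple recursive generator with a prime modulus and full period $m^k-1>2(N+b)^2$.

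\section{The adaptive test and its applications}

\subsection{Batteries of tests}

A battery together with its decision rule is a test in our sense. This includes batteries that are run adaptively, as in \cite{ryabko}. The test may also transform its input first. For instance, it may decimate the words or interleave them with the output of an independent generator, as in the experiments of \cite{ryabko}.

Nothing is assumed about how the test works. Its p-values need not decay with the sample length, and it may be defined for a single length $N$. The level $\alpha$ need not be known.

\subsection{The scheme of the adaptive testing}

Modulo $1$, the vectors of $N$ consecutive outputs fill a coset of an unknown lattice $\Lambda\supseteq\Z^N$. Add a vector $x$ to a fresh run before passing it to $D$. The probability of rejection is then a $\Lambda$-periodic function of $x$, and it is not constant because $D$ has an advantage. We can evaluate this function approximately without knowing $\Lambda$.

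The \emph{preliminary stage} uses short runs only. It adds Gaussian noise to the input of $D$ and estimates the directions in which $D$ is insensitive. In these directions it increases the noise. When the noise wraps around the torus, it removes one dimension. Each operation costs very little advantage, so not all dimensions can be removed. At the end we have a nontrivial quotient of the torus on which $D$ is sensitive in every direction.

The \emph{final stage} uses the long run. The difference of two observed windows is a point of $\Lambda$ plus a rounding error. By periodicity, the response of $D$ depends on the error only, so the error can be measured in the quotient. We subtract the estimate, double the vector, and measure again. In this way one integer linear combination of consecutive outputs is found exactly, at every position of the run. Lattice reduction and linear programming turn these numbers into a recurrence.

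If this recurrence reproduces $y_{N+1},\dots,y_{n-N}$, the codeword $\phi(y)$ consists of the bit $1$, the recurrence and the other $2N$ words. Otherwise, or if the time bound is exceeded, $\phi(y)$ is the bit $0$ followed by $y$. For a prescribed level $\alpha_0$, we reject $H_0$ if $|\phi(y)|+1\le nW+\log\alpha_0$.

\begin{claim}
For every subroutine $D$, the significance level of this test is at most $\alpha_0$.
\end{claim}

Indeed, under $H_0$ the sample $y$ is uniform and independent of the short runs and of the coins of the algorithm. When these are fixed, $\phi$ is injective, and \eqref{pv} applies.

\subsection{Two applications}

The first application says that a truncated Lehmer generator is pseudo-random exactly when it is one-way. A function of $b$ is \emph{non-negligible} if, for some constant $K$, it exceeds $b^{-K}$ for infinitely many $b$.

\begin{corollary}\label{c1}
For each $b$, let $(m,a)$ be drawn from any distribution on pairs in which $m<2^b$ is prime and $a$ has multiplicative order at least $T(b)$, where $T$ grows faster than every polynomial. Let the seed of the Lehmer generator be uniform, and let $m$, $a$ and the seed be secret. The following are equivalent.

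a) Some polynomial-time test on words of $O(\log b)$ bits has a non-negligible advantage, on average over $(m,a)$.

b) Some polynomial-time algorithm recovers $m$, $a$ and the seed from words of $O(\log b)$ bits with non-negligible probability.
\end{corollary}

\begin{proof}
If the average advantage is $\eps$, then with probability at least $\eps/2$ the pair $(m,a)$ gives advantage at least $\eps/2$. For large $b$, Theorem~\ref{t2} applies to each such pair and each nonzero seed. This proves that a) implies b).

Conversely, read at least $4b$ words and run the recovery algorithm. Reject $H_0$ if it returns three $b$-bit numbers that reproduce all the words. The level of this test is at most $2^{3b}2^{-4b}$, and its power is at least the probability of recovery.
\end{proof}

The second application has no hypothesis about tests.

\begin{corollary}\label{c2}
There is an absolute constant $K_1$ such that, if $W\ge10\sqrt b+K_1\log(2b)$, the conclusions of Theorem~\ref{t1} hold for every linear generator with at most $2^b$ states, without any subroutine. Here $N=2d(d+1)$ with $d=\lceil\sqrt b\rceil$, and $P$ is polynomial in $b$ and $W$. The conclusion of Theorem~\ref{t2} holds for every homogeneous generator satisfying \eqref{nd} and every run whose states generate $(\Z/m\Z)^k$.
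\end{corollary}

\begin{proof}
It is enough to give a polynomial-time test with $w=10d$ that has advantage $1/2$ against all these generators. We use the first step of Stern's method \cite{stern}. Split the $N$ words into $2d$ groups of $d+1$ consecutive words. Let the $j$th row of the $2d\times d$ matrix $Y$ list the successive differences in the $j$th group. Apply the LLL algorithm \cite{lll} to the lattice
$$
\{(2^{-w}c,\ Yc+p):\ c\in\Z^d,\ p\in\Z^{2d}\}.
$$
Reject if the first basis vector has length at most $2^{4d-w}$.

Suppose the words come from \eqref{gen}. Since $(2^d+1)^d>2^b$, there is a nonzero $c\in\Z^d$ with $\|c\|_\infty\le2^d$ and $\sum_{i<d}c_iA^i(s_2-s_1)=0$. As $s_{t+1}-s_t=A^{t-1}(s_2-s_1)$, each coordinate of $Yc$ is within $d2^{d-w}$ of an integer. So LLL finds a vector of length at most $2^{3d/2}\sqrt{3d}\,d\,2^{d-w}\le2^{4d-w}$, and the test rejects.

Under $H_0$, write the words as $[U_t]_w$ with $U_t$ independent and uniform on $[0,1)$. A nonzero lattice vector of length at most $2^{4d-w}<1$ has $0<\|c\|_\infty\le2^{4d}$. There are at most $2^{(4d+2)d}$ such $c$. For each of them, rejection requires $2d$ independent uniform elements of $\R/\Z$ to lie within $(d+1)2^{4d-w}$ of zero. This has probability at most $2^{2d(6d-w)}=2^{-8d^2}$. So the level is at most $1/4$.
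\end{proof}

\section{Conclusion}

For linear generators, any noticeable statistical defect can be amplified in polynomial time until the p-value exponent is close to its largest possible value. The price is a logarithmic number of further bits per output and, in general, access to restarts. Under the conditions of Theorem~\ref{t2}, the same defect gives exact prediction from one run.

We have not optimized $K_0$ or the polynomials, and we do not claim that the algorithm is practical in its present form. We do not know whether the extra bits in \eqref{W} can be avoided, or whether restarts are needed in Theorem~\ref{t1}. We also do not prove that any linear generator passes all efficient tests. Corollary~\ref{c1} shows that, for Lehmer generators, this is equivalent to the hardness of recovering them.

\section*{Appendix 1. Removing noise with a periodic function}

We use the following standard facts. Hermite and Smith normal forms, solutions of linear congruences, optimal vertices of rational polytopes and continued fraction approximations can be computed in polynomial time \cite{schrijver}. For a lattice $\mathcal L$ of rank $d$ with a rational Gram matrix, the LLL algorithm \cite{lll} finds in polynomial time a basis $\beta_1,\dots,\beta_d$, with Gram--Schmidt vectors $\beta_i^*$, such that
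\begin{equation}\label{LLL}
\|\beta_j\|\le2^{(i-1)/2}\|\beta_i^*\|\ \ (j\le i),\quad
\|\beta_1\|\le2^{(d-1)/4}(\det\mathcal L)^{1/d},\quad
\prod_i\|\beta_i\|\le2^{d^2/4}\det\mathcal L .
\end{equation}
In this appendix $Z,z,z',z''$ are independent standard Gaussian vectors. The total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(v,\Sigma)$ is at most $(v^T\Sigma^{-1}v)^{1/2}$.

Let $1/\sigma$ and $1/\eps_0$ be integers larger than $1$, and put
\begin{equation}\label{par}
\eta=\frac{\eps_0}{4N},\qquad
J=\Big\lceil5N^2\log\frac{2^N}{(\eta\sigma)^2}\Big\rceil,\qquad
\lambda=\Big(\frac{\eps_0}{4J}\Big)^2,\qquad
\delta=\frac{\lambda^2}{400}.
\end{equation}

\begin{theorem}\label{t3}
Let $\Lambda$ be a lattice with $\Z^N\subseteq\Lambda\subseteq m^{-1}\Z^N$, where $m\le2^b$. Let $f:\R^N\to[0,1]$ be $\Lambda$-periodic and $(1/\sigma)$-Lipschitz, let $\bar f$ be its mean over $[0,1]^N$, and suppose that
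$$
\E f(\sigma Z)\ge\bar f+\eps_0 .
$$
Suppose that for each rational $y$ we can toss independent coins with a probability of heads that depends only on $y$ and is within $\delta$ of $f(y)$. There are two algorithms, given neither $\Lambda$ nor $m$, with the following properties.

With probability at least $1-2^{-\kappa}$, the first one outputs a nonzero $c\in\Z^N$ and auxiliary data such that the following holds. For every $v\in\Lambda$ and every rational $y$ with $\|y-v\|\le\sigma\lambda/8$, the second algorithm, given these data and $y$, outputs the rational number $\langle c,v\rangle$ with probability at least $1-2^{-\kappa}$.

The bit length of $c$ is bounded by a polynomial in $N,b,\log(1/\sigma),1/\eps_0$, and the number of tosses by $\kappa$ times such a polynomial. The time is polynomial in these quantities, $\kappa$ and the length of $y$.
\end{theorem}

\begin{proof}
\emph{Step 1. The state of the first algorithm.} The state is a pair $(C,S)$. Here $C$ is a $d\times N$ integer matrix whose rows extend to a basis of $\Z^N$, and $S\succeq\sigma^2I$ is a rational $N\times N$ matrix. Initially $C=I$ and $S=\sigma^2I$. Put
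$$
\Sigma=CSC^T,\qquad B=(\Sigma/2)^{1/2}.
$$
Since $\Sigma\succeq\sigma^2CC^T$, we have
\begin{equation}\label{BC}
\|B^{-1}C\|\le\sqrt2/\sigma,\qquad\det\Sigma\ge\sigma^{2N}\det(CC^T)\ge\sigma^{2N}.
\end{equation}
For $x\in\R^d$, let $f_C(x)$ be the mean of $f$ over $\{y\in\R^N/\Z^N: Cy\equiv x\pmod1\}$. If $U$ is a unimodular matrix whose first rows form $C$, then $f_C(x)$ is the mean of $f(U^{-1}(x,x'))$ over $x'\in[0,1]^{N-d}$. The function $f_C$ is periodic under $C\Lambda$. Define
$$
F(z)=\E_{z'}f_C(B(z+z')),\qquad M=\E\,\nabla F(z)\nabla F(z)^T .
$$
The \emph{advantage of the state} is $\E F(z)-\bar f$. This is the mean of $f_C-\bar f$ under $\mathcal N(0,\Sigma)$. It is at least $\eps_0$ initially, and it is zero if $d=0$. It does not change when the rows of $C$ are replaced by another basis of the same lattice.

For a unit vector $\theta$, differentiating the Gaussian density gives
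$$
\partial_\theta F(z)=\E_{z'}\langle\theta,z'\rangle f_C(B(z+z')),\qquad
\partial^2_\theta F(z)=\E_{z'}(\langle\theta,z'\rangle^2-1)f_C(B(z+z')).
$$
Both have absolute value at most $1$. Hence $\|M\|\le1$, and
\begin{equation}\label{Gam}
\Gamma(\xi):=\E\big[(F(z+\xi)-F(z))\nabla F(z)\big]\quad\text{satisfies}\quad
\|\Gamma(\xi)-M\xi\|\le\|\xi\|^2/2 .
\end{equation}

\emph{Step 2. What can be estimated.} We have
$$
M=\E\big[z'z''^{\,T}f_C(B(z+z'))\,f_C(B(z+z''))\big].
$$
If $x\in C\Lambda+B\xi$, then periodicity gives
$$
\Gamma(\xi)=\E\big[\big(f_C(x+B(z+z'))-f_C(B(z+z'))\big)\,f_C(B(z+z''))\,z''\big].
$$
This formula uses $x$ only; neither $\xi$ nor $\Lambda$ has to be known.

Since $f$ is Lipschitz, polynomially many bits of precision suffice to toss a coin whose probability of heads is within $2\delta$ of any required value of $f_C$. Replace the values of $f_C$ in the two formulas by independent coins. This changes the conditional mean that represents $\nabla F(z)$ by at most $2\delta$ in norm. So it changes each of the two expectations by at most $6\delta<\lambda^2/64$ in norm. Each entry of the resulting random matrix or vector has second moment at most $1$. By taking medians of means, we can therefore estimate $M$ and $\Gamma(\xi)$ to within $\lambda^2/32$ in norm. For failure probability $2^{-\kappa'}$ this takes $\kappa'\,\mathrm{poly}(N/\lambda)$ tosses. We shall make polynomially many estimates, so by a union bound we may assume that all of them are accurate.

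\emph{Step 3. The first algorithm.} Apply LLL to $\Z^d$ with the quadratic form $q^T\Sigma^{-1}q$, and let $q$ be the first basis vector. Perform the first applicable operation below, and repeat.

\begin{itemize}
\item[] \textbf{Cut.} If $q^T\Sigma^{-1}q\le\eta^2$, let the rows of $Q$ be a basis of $\Z^d\cap q^\perp$. Replace $C$ by $QC$, and LLL-reduce its rows in the Euclidean norm.

\item[] \textbf{Stop.} Otherwise compute a symmetric rational estimate $\hat M$ of $M$. If $\hat M\succeq\lambda I$, output $C,S,\hat M$ and the first row $c$ of $C$.

\item[] \textbf{Grow.} Otherwise find a unit vector $\theta$ with $\theta^T\hat M\theta<\lambda$. Round $p^*=\frac12SC^T\Sigma^{-1/2}\theta$ to a vector $p$ of a fixed dyadic grid, with $\|p-p^*\|\le\sigma\lambda/100$. Replace $S$ by $S+pp^T$.
\end{itemize}

Consider a cut. The vector $q$ is primitive, so after a unimodular change of coordinates it is the last unit vector and $Q$ deletes the last coordinate. In these coordinates one sees that
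$$
f_{QC}(Qx)=\int_0^1f_C(x+tq)\,dt,\qquad\det(Q\Sigma Q^T)=\det\Sigma\cdot q^T\Sigma^{-1}q .
$$
A shift by $tq$ moves $\mathcal N(0,\Sigma)$ by at most $\eta$ in total variation. So a cut costs at most $\eta$ of the advantage. It lowers $d$ by one and does not increase $\det\Sigma$.

Consider a growth step. We have $B^{-1}Cp^*=\theta/\sqrt2$. By \eqref{BC}, $B^{-1}Cp=\sqrt\omega\,\theta'$, where $0.4\le\omega\le0.6$ and $\theta'$ is a unit vector with $\|\theta'-\theta\|\le\lambda/25$. Hence $\theta'^TM\theta'\le2\lambda$. The step multiplies $\det\Sigma$ by $1+\omega/2\in[1.2,1.3]$.

The new advantage is obtained from $\E F(z)-\bar f$ by raising the variance of $\langle z,\theta'\rangle$ from $1$ to $1+\omega$. Let $\varrho$ be the ratio of the new density to the old one. It depends only on $\langle z,\theta'\rangle$, and
$$
\E(\varrho-1)^2=(1-\omega^2)^{-1/2}-1\le1/4 .
$$
Let $F_0$ be the conditional mean of $F(z)$ given the component of $z$ orthogonal to $\theta'$. Then $\E F_0(\varrho-1)=0$ by independence. The Gaussian Poincar\'e inequality in one variable gives $\E(F-F_0)^2\le\E(\partial_{\theta'}F)^2\le2\lambda$. So the advantage changes by at most
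$$
|\E(F-F_0)(\varrho-1)|\le\tfrac12\sqrt{2\lambda}\le\sqrt\lambda .
$$

A growth step happens only when no cut is made, and then \eqref{LLL} gives $\det\Sigma\le(2^{N/2}/\eta^2)^N$. By \eqref{BC}, there are at most $1+N\log_{1.2}(2^{N/2}/(\eta\sigma)^2)$ growth steps for each value of $d$, and at most $J$ in all. There are at most $N$ cuts. The total loss of advantage is thus at most $N\eta+J\sqrt\lambda=\eps_0/2$. Therefore $d$ never becomes zero, and the algorithm stops with $d\ge1$ and $c\ne0$.

It remains to bound the sizes of the numbers. Since $p^{*T}S^{-1}p^*=1/4$, a growth step at most doubles $\|S\|$. The entries of $S$ have a fixed common denominator. Also $\det\Sigma\le2^J$ throughout, so $\det(CC^T)\le2^J\sigma^{-2N}$ by \eqref{BC}. The rows of $C$ are LLL-reduced and have length at least $1$, so by \eqref{LLL} they have polynomial bit length. In particular, $\log\|B\|$ and $\log\|B^{-1}\|$ are bounded above by a polynomial.

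\emph{Step 4. The second algorithm.} Put $x_0=Cy$. We construct rational vectors $x_j$ such that
\begin{equation}\label{inv}
x_j=2^jCv+B\xi_j,\qquad\|\xi_j\|\le\lambda/4 .
\end{equation}
For $j=0$ this follows from \eqref{BC}. Suppose it holds for $j$. Since $2^jv\in\Lambda$, Step 2 gives an estimate $\hat\Gamma$ of $\Gamma(\xi_j)$. By \eqref{Gam} and $\hat M\succeq\lambda I$,
$$
\|\hat M^{-1}\hat\Gamma-\xi_j\|\le\frac1\lambda\Big(\|\hat\Gamma-\Gamma(\xi_j)\|+\frac{\|\xi_j\|^2}2+\|\hat M-M\|\,\|\xi_j\|\Big)\le\frac{3\lambda}{32}.
$$
Round $B\hat M^{-1}\hat\Gamma$ to a vector $x'$ of a fixed dyadic grid, fine enough that $\|B^{-1}x'-\xi_j\|\le\lambda/8$. Then $x_{j+1}=2(x_j-x')$ satisfies \eqref{inv}.

After polynomially many steps, $2^{-j}\|B\|<2^{-2b-1}$. The first coordinate of $2^{-j}x_j$ is then at distance less than $2^{-2b-1}$ from $\langle c,v\rangle$. This is the only fraction with denominator at most $2^b$ within that distance, and continued fractions find it.
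\end{proof}

\section*{Appendix 2. Proofs}

For a polynomial $c=\sum c_iX^i$ and a sequence $z$, write $(c*z)_t=\sum_ic_iz_{t+i}$. For a finite sequence, this is defined at those $t$ for which all the terms exist. Note that $(cc')*z=c*(c'*z)$. Let $\|c\|_1=\sum|c_i|$.

The \emph{cyclotomic part} of $c$ is the product of its cyclotomic factors, with multiplicities. A cyclotomic polynomial of degree at most $R$ divides $X^j-1$ for some $j\le2R^2$, because $\varphi(j)\ge\sqrt{j/2}$. So the cyclotomic part can be found by trial division.

Let $\mathrm{ht}$ be the absolute logarithmic Weil height. For nonzero algebraic $\zeta,\zeta'$, an integer $j\ge0$ and nonzero $V\in\Z[X]$, it satisfies \cite{bg}
$$
\mathrm{ht}(\zeta^j)=j\,\mathrm{ht}(\zeta),\qquad
\mathrm{ht}(\zeta/\zeta')\le\mathrm{ht}(\zeta)+\mathrm{ht}(\zeta'),\qquad
\mathrm{ht}(V(\zeta))\le\log\|V\|_1+\deg V\cdot\mathrm{ht}(\zeta).
$$
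We use a weak form of Dobrowolski's theorem \cite{dob}: there is an absolute $K_2$ such that $\mathrm{ht}(\zeta)\ge1/(K_2R^2)$ whenever $\zeta\ne0$ has degree at most $R$ and is not a root of unity. We also use Mignotte's bound \cite{mig}: if $p$ divides $c\ne0$ in $\Z[X]$, then $\|p\|_1\le2^{\deg p}\|c\|_1$.

The following lemma is a form of the argument of \cite{kon}.

\begin{lemma}\label{l1}
There is an absolute constant $K_3$ with the following property. Let $c\in\Z[X]$ have degree $R\ge1$, let $c(0)\ne0$, and let $c_0$ be its cyclotomic part. Let $z_1,\dots,z_n$ be integers of absolute value at most $H$, where $H\ge1$. If $c*z=0$ and
$$
n\ge K_3R^2\big(R+\log(\|c\|_1H)\big),
$$
then $c_0*z=0$.
\end{lemma}

\begin{proof}
Assume $z\ne0$. Extend $z$ to a two-sided rational sequence with $c*z=0$. Let $p$ be a primitive integer polynomial of least degree with $p*z=0$. It divides $c$. Since $z$ is rational, no nonzero complex polynomial of smaller degree annihilates $z$.

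Let $\zeta$ be a root of $p$; it is nonzero. The sequence $\omega=(p/(X-\zeta))*z$ is not zero and satisfies $\omega_{t+1}=\zeta\omega_t$, so none of its terms vanishes. The coefficient of $X^i$ in $p/(X-\zeta)$ is $\sum_{j>i}p_j\zeta^{j-i-1}$. Hence, for $1\le t\le n-R+1$, we have $\omega_t=V_t(\zeta)$ with $V_t\in\Z[X]$, $\deg V_t<R$ and $\|V_t\|_1\le R\,2^R\|c\|_1H$. Taking heights in $\zeta^{n-R}=\omega_{n-R+1}/\omega_1$ gives
$$
(n-3R)\,\mathrm{ht}(\zeta)\le2\log(R\,2^R\|c\|_1H).
$$
For large $K_3$, Dobrowolski's theorem shows that $\zeta$ is a root of unity. This holds for every root of $p$, so $p$ divides $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Step 1. The periodic function.} Let $\Lambda$ be the set of vectors congruent modulo $\Z^N$ to $\big((A^{t-1}s)(1)/m\big)_{t=1}^N$ for some state $s$. It is a lattice between $\Z^N$ and $m^{-1}\Z^N$. All windows of $N$ consecutive outputs, in all runs, lie in one coset of $\Lambda$. For a uniform seed, the vector $\mathbf u=(u_1,\dots,u_N)$ is uniform on this coset modulo $\Z^N$.

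Put $\gamma=\eps2^{-w}/(8N)$, $\sigma=\eps\gamma/(4N)$ and $\eps_0=\eps/2$. Let $Z$ be a standard Gaussian vector, let $\mathbf 1=(1,\dots,1)$, and define
$$
f(x)=\Pr\big\{D\text{ rejects }[\mathbf u+x+\gamma\mathbf 1+\sigma Z]_w\big\}.
$$
This function is $\Lambda$-periodic and $(1/\sigma)$-Lipschitz. If $x$ is uniform on $[0,1]^N$, the words are independent and uniform, so $\bar f=\alpha$.

Let $Z'$ be an independent copy of $Z$. In $\E f(\sigma Z')$, each output is shifted by $\gamma$ plus a Gaussian variable of variance $2\sigma^2$. By Chebyshev's inequality, all the shifts lie in $[0,2\gamma]$ except with probability at most $2N\sigma^2/\gamma^2\le\eps/8$. Such a shift changes $[u_t]_w$ only if $\{2^wu_t\}\ge1-2^{w+1}\gamma$.

Since $A$ is invertible, $s_t$ is uniform. So $\{2^wu_t\}$ is uniform on $\{0,1/l,\dots,(l-1)/l\}$ for some $l$, and the last event has probability at most $2^{w+1}\gamma=\eps/(4N)$. Therefore
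$$
\E f(\sigma Z')\ge\alpha+\eps-\eps/8-\eps/4\ge\bar f+\eps_0 .
$$

To toss the coin at $x$, take a fresh short run and use $[\mathbf u]_W$ in place of $\mathbf u$. This changes the probability of rejection by at most $\sqrt N2^{-W}/\sigma$. Sampling $Z$ with finite precision adds at most $\delta/2$. By \eqref{par}, $1/\delta$ and $2^{-w}/\sigma$ are bounded by polynomials in $N,w,1/\eps$. So for large $K_0$, condition \eqref{W} gives
\begin{equation}\label{acc}
\sqrt N\,2^{-W}\le\sigma\delta/2\le\sigma\lambda/8 .
\end{equation}
All hypotheses of Theorem~\ref{t3} hold. Run its first algorithm with confidence parameter $\kappa+1$, and call the resulting vector $c'=(c'_0,\dots,c'_{N-1})$.

\emph{Step 2. An exact linear combination.} For $1\le t\le n-N$, the vector $(u_{t+i+1}-u_{t+i})_{i=0}^{N-1}$ belongs to $\Lambda$. The words $y_t$ determine it to within $\sqrt N2^{-W}$. By \eqref{acc}, the second algorithm of Theorem~\ref{t3} finds its inner product with $c'$.

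We use the confidence parameter $\kappa+1+\lceil\log n\rceil$ and the same new collection of short runs for every $t$. Each input is independent of this collection. So, by a union bound, all the answers are correct with probability at least $1-2^{-\kappa}$. The number of short runs is as stated. From now on the algorithm is deterministic.

Write $(X-1)\sum_ic'_iX^i=X^jc(X)$ with $c(0)\ne0$, and let $R=\deg c$. Then $1\le R\le N$, and we know $(c*u)_t$ for $N<t\le n-N$. Discard the first and last $N$ terms of the run and renumber the others, writing $n$ again for their number. We now know the whole sequence $c*u$ exactly.

Let $n_0$ be a sufficiently large polynomial in $N,W,b,1/\eps$. If $n<n_0$, output a recurrence modulo $2^W$ that lists the words as its initial values. Assume from now on that $n\ge n_0$.

\emph{Step 3. Passing to the cyclotomic part.} Compute an LLL-reduced basis $\beta_1,\dots,\beta_{R+1}$ of the lattice
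$$
\mathcal L=\{(\mu,z)\in\Z\times\Z^n:\ c*z=\mu\,(c*u)\},
$$
which has rank $R+1$. Let $\beta_j=(\mu,z)$ be the first basis vector with $\mu\ne0$. The vector $(m,mu)$ lies in $\mathcal L$ but not in the span of $\beta_1,\dots,\beta_{j-1}$. So its length is at least $\|\beta_i^*\|$ for some $i\ge j$, and \eqref{LLL} gives
$$
\|(\mu,z)\|\le H_0:=2^{R/2+b}\sqrt{n+1}.
$$
The sequence $m(z-\mu u)$ is integral, is annihilated by $c$, and is bounded by $2^{b+1}H_0$. The logarithm of this bound is $O(N+b+\log n)$, and $\log\|c\|_1$ is polynomially bounded. So Lemma~\ref{l1} applies for all $n\ge n_0$. If $c_0$ is the cyclotomic part of $c$, we conclude that
\begin{equation}\label{e}
e:=c_0*u=(c_0*z)/\mu
\end{equation}
is known exactly. The polynomial $c_0$ is monic, and its degree $r$ satisfies $1\le r\le N$.

\emph{Step 4. Fitting the words.} A real sequence $\tilde u$ with $c_0*\tilde u=e$ is determined by $\xi=(\tilde u_1,\dots,\tilde u_r)$. Namely, $\tilde u_t=\ell_t(\xi)+\nu_t$, with computable integer linear forms $\ell_t$ and computable numbers $\nu_t\in m^{-1}\Z$.

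The coefficients of $\ell_t$ are at most $(2n+2)^r$ in absolute value. To see this, consider a solution of $c_0*z=0$ whose initial values form a unit coordinate vector. Its generating function is $V(X)/\prod_{i\le r}(1-\zeta_iX)$, where $|\zeta_i|=1$ and $\|V\|_1\le2^r$. The first $n$ coefficients of $1/\prod_i(1-\zeta_iX)$ are at most $(n+1)^r$ in absolute value.

Maximize $\rho$ over the polytope
$$
\rho\ge0,\qquad y_t\le\ell_t(\xi)+\nu_t\le y_t+2^{-W}-\rho\quad(1\le t\le n).
$$
The true sequence $u$ shows that the maximum is positive. An optimal vertex thus gives a sequence $\tilde u$ in $[0,1)$ with $[\tilde u_t]_W=y_t$ for all $t$. By Cramer's rule, its terms have a common denominator $m2^W\Delta$, where $1\le\Delta\le(r+1)!\,(2n+2)^{r(r+1)}$. Let $m'$ be their least common denominator larger than $1$. Then $\log m'=O(b+W+N^2\log n)$.

Let $\chi$ be a monic integer lift of $(X-1)\det(XI-A)$. By the Cayley--Hamilton theorem, $\chi*u\equiv0\pmod1$. Hence
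$$
(\chi c_0)*\tilde u=\chi*e=c_0*(\chi*u)\equiv0\pmod1 .
$$
The polynomial $\chi c_0$ is monic of degree at most $N+b+1$. Multiplying it by a power of $X$, we see that $m'\tilde u$ satisfies a recurrence of order $N+b+1$ modulo $m'$. We find one by solving linear congruences. Its description has $O((N+b)(b+W+N^2\log n))$ bits, which proves i).

The codeword of Section 3.2 is longer than this description by $2NW+1$ bits. After enlarging $P$, statement ii) follows from \eqref{pv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By \eqref{nd}, the matrix $q_0(A)$ is invertible whenever $q_0$ is a product of cyclotomic polynomials of degree at most $N+b$.

\emph{Step 1. Simulating fresh runs.} We show that a random subset sum of the states of the given run is almost uniform. Two of the $2^{b+1}$ subset sums of $s_1,\dots,s_{b+1}$ coincide. So there is a nonzero polynomial $q$ of degree at most $b$, with coefficients in $\{0,\pm1\}$, such that $q(A)s_1=0$. Since $A$ is invertible, we may take $q(0)\ne0$. Since $s_1\ne0$, we have $\deg q\ge1$.

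Fix a nonzero $\theta\in(\Z/m\Z)^k$. Let $\omega_i\in(-1/2,1/2]$ be congruent to $\langle\theta,s_i\rangle/m$ modulo $1$. The sequence $q*\omega$ is integral. Let $L=O(b^3)$ be at least $2b$ and large enough for Lemma~\ref{l1} with $R\le b$, $\|c\|_1\le b+1$ and $H=2^b$.

Suppose that $|\omega_i|<1/(b+1)$ for $L$ consecutive indices. Then $q*\omega=0$ on this interval. Lemma~\ref{l1}, applied to $m\omega$, gives $q_0*\omega=0$ there, where $q_0$ is the cyclotomic part of $q$. So $\langle\theta,q_0(A)s_i\rangle=0$ for $k$ consecutive values of $i$. By the hypothesis on the run, the Cayley--Hamilton theorem and the invertibility of $A$, any $k$ consecutive states generate $(\Z/m\Z)^k$. As $q_0(A)$ is invertible, we get $\theta=0$, a contradiction.

Thus every interval of $L$ indices contains an $i$ with $|\omega_i|\ge1/(b+1)$. Let $\sigma$ and $\delta$ be as in the preceding proof. Put $T=L(b+1)^2\lceil b+\log(4/\delta)\rceil$ and $s=\sum_{i\le T}r_is_i$, where the $r_i$ are independent uniform bits. Then
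$$
\big|\E\exp\big(2\pi\sqrt{-1}\,\langle\theta,s\rangle/m\big)\big|=\prod_{i\le T}|\cos\pi\omega_i|\le\exp\Big(-\sum_{i\le T}\omega_i^2\Big)\le2^{-b}\delta/4 .
$$
Summing over $\theta\ne0$ shows that $s$ is within $\delta/4$ of uniform in total variation.

The generator is homogeneous, so the first $N$ outputs for the seed $s$ are $\sum_{i\le T}r_i(u_i,\dots,u_{i+N-1})$ modulo $1$. The observed words give this vector to within $T\sqrt N2^{-W}$. For large $K_0$, this is at most $\sigma\delta/4$ by \eqref{W}. So the given run supplies all the coins needed in the proof of Theorem~\ref{t1}. The tosses are independent, because the run is fixed and the bits $r_i$ are drawn afresh each time.

\emph{Step 2. Recovering the outputs.} Steps 1--3 of the preceding proof, with the same renumbering, now give $c_0$ and the terms of $e=c_0*u$ in \eqref{e}. Taking $P$ large enough, we have at least $3b+N$ of these terms.

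For every $V\in\Z[X]$ we have $(V*u)_t\equiv(V(A)s_t)(1)/m\pmod1$. By the Cayley--Hamilton theorem,
\begin{equation}\label{ch}
\text{if $(V*u)_t\equiv0\pmod1$ for $1\le t\le b$, then this holds for all $t\ge1$.}
\end{equation}
The inverse of $c_0(A)$ is a power of $c_0(A)$, so it equals $\psi_0(A)$ for some $\psi_0\in\Z[X]$ of degree less than $b$. Hence the linear congruences
$$
\big((\psi c_0-1)*e\big)_t\equiv0\pmod1,\qquad1\le t\le b,
$$
have a solution $\psi\in\Z[X]$ of degree less than $b$. Find any solution. By \eqref{ch}, it satisfies the congruence for all $t$. This says that $c_0*(\psi*e-u)\equiv0$. Applying $\psi_0$ gives $\psi*e\equiv u\pmod1$. So we know $u_1,\dots,u_{2b}$ exactly.

Finally, solve for integers $q_0,\dots,q_{b-1}$ with $u_{t+b}\equiv\sum_iq_iu_{t+i}\pmod1$ for $1\le t\le b$. A solution exists because $k\le b$. By \eqref{ch}, every solution is valid for all $t$. Together with $u_1,\dots,u_b$ and their common denominator, it is the required recurrence.
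\end{proof}

\end{document}
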